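# ALMOST NO MODEL OF FINITELY MANY SOUND INDEPENDENCE RULES IS PROBABILISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearl gave five axioms for conditional independence in strictly positive, finite-valued distributions. They are known to be incomplete, and no finite list of further rules completes them. This paper measures what any such list leaves undone. We first prove that an irredundant sound rule with $k$ elementary antecedents and an elementary conclusion involves at most $k+1$ variables, apart from a common conditioning set. The bound is attained for every $k$. We then show that every extension of the five axioms by sound rules with a bounded number of antecedents has $2^{\Theta(n2^n\log n)}$ models on $n$ variables. The leading constant lies between $1/8$ and $1/4$, whatever the rules may be, and equals $1/8$ when composition is also imposed. Only a doubly exponentially small fraction of these models can be realized by random variables of any kind.

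## 1. INTRODUCTION: from One Counterexample to Almost All Models

An axiom system for independence serves as a filter. Someone supplies a list of judgments of the form "$x$ is independent of $y$, given $z$," written $I(x,z,y)$, and the axioms reject certain lists that no distribution could produce. The standard filter is Theorem 1 of [Pearl, 1986]. It states that every strictly positive, finite-valued distribution satisfies, for disjoint sets of variables $x,y,z,w$:

$$\text{Symmetry:}\quad I(x,z,y)\Leftrightarrow I(y,z,x) \tag{1.a}$$

$$\text{Decomposition:}\quad I(x,z,yw)\Rightarrow I(x,z,y)\ \&\ I(x,z,w) \tag{1.b}$$

$$\text{Intersection:}\quad I(x,zw,y)\ \&\ I(x,zy,w)\Rightarrow I(x,z,yw) \tag{1.c}$$

$$\text{Weak union:}\quad I(x,z,yw)\Rightarrow I(x,zw,y) \tag{1.d}$$

$$\text{Contraction:}\quad I(x,zy,w)\ \&\ I(x,z,y)\Rightarrow I(x,z,yw) \tag{1.e}$$

Juxtaposition denotes union. Pearl conjectured that every relation obeying these axioms comes from a distribution.

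The conjecture was refuted in [Studený, 1989], and [Studený, 1992] showed that every finite system of sound rules admits some non-probabilistic relation. Without the positivity assumption, the implication problem has also been proved undecidable [Li, 2023], [Kühne & Yashfe, 2022]. These results show that a finite filter must make mistakes, but they do not say how many. A well-chosen list of a hundred rules might conceivably accept only a few spurious relations for each genuine one.

Counting results are available for particular systems. The closest is due to [Boege & Kahle, 2020]. They showed that the logarithm of the number of *gaussoids*, which obey (1) and two further axioms, lies between $\Omega(n2^n)$ and $O(n^22^n)$. They place independence statements far enough apart that the given axioms cannot combine them. We use the same idea, but we must keep the statements out of reach of every short sound rule, including rules that have not been discovered. This calls for a structural theorem about all such rules.

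Section 2 proves that theorem. Section 3 uses it to construct many relations that obey all short rules. Section 4 supplies upper bounds, and Section 5 draws the comparison. Throughout, "sound" refers to strictly positive, finite-valued distributions, logarithms are to base 2, and

$$L=n2^n\log n .$$

We obtain:

1. a sharp bound of $k+1$ on the number of variables, outside a common conditioning set, in an irredundant elementary rule with $k$ antecedents (Theorem 1);
2. Pearl's conjecture for sets of elementary statements that satisfy a counting condition (Theorem 2);
3. bounds $2^{(1/8-o(1))L}$ and $2^{(1/4+o(1))L}$ on the number of models of any extension of (1) by sound rules with a bounded number of antecedents, and a proof that almost none of these models is probabilistic (Theorem 6).

The rules in the last item may contain arbitrary sets of variables and may have disjunctive conclusions.

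## 2. HOW MANY VARIABLES CAN A SHORT RULE USE?

### 2.1 Statements as Squares

Let $U$ be a set of $n$ variables. A *model* is a set of triplets $(x,z,y)$ of disjoint subsets of $U$. The model of a distribution consists of the triplets for which $I(x,z,y)$ holds. A triplet is *trivial* if $x$ or $y$ is empty. A *positive* distribution is one in which each variable has finitely many values and each combination of values has positive probability. No bound is placed on the number of values.

**Definition:** An *elementary statement*, or *square*, is a statement $I(\alpha,z,\beta)$ in which $\alpha$ and $\beta$ are single variables. We write it as $s=(\alpha,\beta\mid z)$ and identify it with $(\beta,\alpha\mid z)$. The variables $\alpha,\beta$ are *active* in $s$, and $z$ is its *context*.

The sets $z,z\alpha,z\beta,z\alpha\beta$ form a two-dimensional face of the cube of subsets of $U$ (see [Hemmecke et al., 2008]). The number of squares is

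$$N_n=n(n-1)2^{n-3}.$$

Axioms (1.b), (1.d) and (1.e) make $I(x,z,yw)$ equivalent to $I(x,z,y)\ \&\ I(x,zy,w)$. Hence a symmetric model that obeys them and contains the trivial triplets is determined by its squares (see [Matúš, 1997]). We regard the trivial triplets as part of the axioms (1).

**Definition:** For a nonempty set $B$ of squares, let $V(B)$ consist of the variables that are active in some member of $B$, together with those that belong to some but not all of the contexts. The *dimension* of $B$ is $d(B)=|V(B)|$.

Thus $d(B)$ is the dimension of the smallest subcube containing $B$. A variable outside $V(B)$ is either conditioned on throughout $B$ or absent throughout $B$. The set $V(B)$ grows with $B$, and

$$V(B\cup B')=V(B)\cup V(B')\qquad\text{whenever } B\cap B'\neq\emptyset . \tag{2}$$

We abbreviate $B\cup\{t\}$ to $B+t$.

**Definition:** A set $B$ of squares *implies* a square $t$ if every positive distribution satisfying $B$ satisfies $t$. The implication is *irredundant* if no proper subset of $B$ implies $t$.

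### 2.2 The Dimension Bound

**Theorem 1:** If a set $B$ of $k$ squares irredundantly implies a square $t$, then

$$d(B+t)\le k+1 .$$

For every $k\ge1$ there is an irredundant implication attaining equality.

**Remark:** The proof is patterned on Tarsi's lemma that a minimally unsatisfiable set of clauses has more clauses than variables [Aharoni & Linial, 1986]. If there are too many variables, Hall's theorem gives antecedents private variables of their own. We show how to spend each private variable so that its antecedent becomes true while $t$ stays false.

We shall build distributions one variable at a time. A distribution $P$ on $W\subseteq U$ is regarded as a distribution on $U$ by making the remaining variables independent fair coins. So $(\alpha,\beta\mid z)$ holds in $P$ if an active variable lies outside $W$. Otherwise it holds exactly when $I(\alpha,z\cap W,\beta)$ does.

**Lemma 1:** Let $P$ be a positive distribution on $W$, let $\gamma\notin W$, and let $t$ be a square in which $\gamma$ is not active. There is a positive distribution $Q$ on $W\gamma$ with the following properties for every square $s$ in which $\gamma$ is not active.

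(i) If $\gamma$ lies in both or neither of the contexts of $s$ and $t$, then $s$ holds in $Q$ if and only if it holds in $P$.

(ii) If $\gamma$ lies in exactly one of the two contexts, then $s$ holds in $Q$.

**Proof:** Let $\Omega$ be the set of value combinations of $W$. The new variable takes its values in $\Omega$.

Suppose $\gamma$ is in the context of $t$. Identify the values of each variable of $W$ with a cyclic group, and put

$$Q(\omega,g)=P(\omega-g)/|\Omega| .$$

Given $\gamma=g$, the distribution of $W$ is $P$ with the values of each variable renamed. This gives (i). The marginal distribution of $W$ is uniform, which gives (ii).

Suppose $\gamma$ is not in the context of $t$. Let $K_\delta$ be the stochastic matrix on $\Omega$ that replaces each coordinate, independently with probability $\delta$, by a uniform value. It tends to the identity as $\delta\to0$. For small $\delta>0$, therefore, $\mu=PK_\delta^{-1}$ exists and is a strictly positive probability vector. Put

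$$Q(\omega,g)=\mu(g)K_\delta(g,\omega).$$

The marginal distribution of $W$ is $P$, which gives (i). Given $\gamma$, the variables of $W$ are mutually independent, which gives (ii). Q.E.D.

**Proof of Theorem 1:** The set $B$ is nonempty, because every square fails in some positive distribution. For $A\subseteq B$ put

$$f(A)=d(A+t)-|A| .$$

Then $f(\emptyset)=2$. Suppose, contrary to the theorem, that $f(B)\ge2$. The minimum of $f$ is then attained at some proper subset $A$ of $B$. Put $W_0=V(A+t)$.

1. *Private variables.* By (2), every $C\subseteq B-A$ satisfies

   $$\Big|\bigcup_{s\in C}\big(V(\{s,t\})-W_0\big)\Big|=f(A\cup C)-f(A)+|C|\ge|C| .$$

   Hall's theorem gives an injective map $\varphi$ on $B-A$ with $\varphi(s)\in V(\{s,t\})-W_0$. Among such maps, choose one for which $\varphi(s)$ is active in $s$ as often as possible. Let $R$ be the set of $s\in B-A$ for which $\varphi(s)$ is not active in $s$. The active variables of $t$ lie in $W_0$. Hence, for $s\in R$, the variable $\varphi(s)$ lies in exactly one of the contexts of $s$ and $t$.

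2. *An ordering.* For $s,s'\in R$, draw an arrow $s\to s'$ if $\varphi(s)$ is active in $s'$. Suppose there were a directed cycle. We could give each square on it the variable of its predecessor. The new map would be admissible and would assign more squares an active variable, contrary to our choice. So there is no cycle, and we can list $R$ as $s_1,\dots,s_r$ with

   $$\varphi(s_j)\text{ not active in }s_i\qquad\text{for all } j\ge i. \tag{3}$$

3. *The initial distribution.* By irredundance, some positive distribution satisfies $A$ and violates $t$. Outside $W_0$, all contexts of $A+t$ agree; call their common part there $z_0$. Condition on a value of $z_0$ at which $t$ fails, and take the marginal on $W_0$. The result is a positive distribution $P_0$ on $W_0$ that satisfies $A$ and violates $t$.

4. *The extension.* Adjoin $\varphi(s_1),\dots,\varphi(s_r)$ in turn by Lemma 1, obtaining $P_1,\dots,P_r$. The adjoined variables lie outside $V(A+t)$. By part (i) of the lemma, $P_r$ still satisfies $A$ and violates $t$.

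   Each $s_i$ holds in $P_i$ by part (ii). By (3), the lemma applies to $s_i$ at every later step, and both of its cases preserve truth. So $s_i$ holds in $P_r$.

   Finally, let $s\in B-A-R$. Its active variable $\varphi(s)$ lies outside $W_0$ and, since $\varphi$ is injective, is never adjoined. So $s$ holds in $P_r$ too.

Thus $P_r$ satisfies $B$ and violates $t$. This contradiction proves the bound.

For equality, take the $k$ antecedents $(\alpha,\beta_i\mid\beta_1\cdots\beta_{i-1})$, $1\le i\le k$. They have dimension $k+1$ and imply $(\alpha,\beta_k\mid\emptyset)$ by contraction and decomposition. If the $i$-th antecedent is dropped, with $i<k$, a chain $\alpha\to\beta_i\to\beta_k$ of noisy copies of a coin is a counterexample. If the last is dropped, let $\beta_k$ be a noisy copy of $\alpha$. In both cases the other variables are independent coins. Q.E.D.

### 2.3 Completeness for Sparse Models

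For a set $F$ of squares, let $M_F$ be the model consisting of the trivial triplets and the members of $F$, each in both orders.

**Theorem 2:** Suppose that $d(B)\ge|B|+2$ for every $B\subseteq F$ with $|B|\ge2$. Then $M_F$ is exactly the model of a positive distribution.

**Proof:** Let $t\notin F$ be a square. If $F$ implied $t$, some $B\subseteq F$ would do so irredundantly. By Theorem 1 and the hypothesis, $B$ would be a single square $s$ with $d(\{s,t\})\le2$. This forces $s=t$, which is impossible. So some positive distribution $P_t$ satisfies $F$ and violates $t$.

We now use the product construction of [Geiger & Pearl, 1993]. Sample all the $P_t$ independently, and let each variable be the tuple of its values in these samples. The resulting distribution is positive. Conditional mutual information is nonnegative and adds over the samples, so the squares that hold are exactly those of $F$.

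A nontrivial triplet that is not elementary would yield, by symmetry and decomposition, two squares $(\alpha,\beta\mid z)$ and $(\alpha,\gamma\mid z)$. This pair has dimension 3, so it cannot lie in $F$. Hence no such triplet holds. Q.E.D.

### 2.4 Illustration

Let $t=(1,2\mid\emptyset)$ and consider the antecedents

$$(1,2\mid3),\qquad(1,3\mid4),\qquad(4,5\mid2).$$

Their private variables are 3, 4 and 5. Begin with a dependent pair 1, 2. Adjoin 3 as a common cause of that pair, then adjoin 4 as a common cause of 1, 2 and 3. Leave 5 independent of everything. All three antecedents hold and $t$ fails.

If the last antecedent is changed to $(1,4\mid2)$, we are one variable short. The result is the case $m=3$ of the cycles of [Studený, 1992]:

$$F=\{(\alpha,\beta_i\mid\beta_{i+1}):i\in\mathbb Z_m\},\qquad m\ge3 .$$

For finite-valued variables, conditional entropies satisfy

$$\sum_i\big[H(\alpha\mid\beta_{i+1})-H(\alpha\mid\beta_i\beta_{i+1})\big]=\sum_i\big[H(\alpha\mid\beta_i)-H(\alpha\mid\beta_i\beta_{i+1})\big].$$

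All terms are nonnegative, so $F$ implies the reversed squares $(\alpha,\beta_{i+1}\mid\beta_i)$. Here $d(F)=m+1$, while every proper subset satisfies the inequality in Theorem 2. The constant 2 in that theorem therefore cannot be lowered to 1.

## 3. MODELS THAT OBEY EVERY SHORT RULE

### 3.1 Sparseness and Consistency

**Definition:** A *rule* is an implication

$$\sigma_1\ \&\ \cdots\ \&\ \sigma_j\ \Rightarrow\ \tau_1\text{ or }\cdots\text{ or }\tau_l$$

between arbitrary triplets over $U$. It is *sound* if the model of every positive distribution obeys it. A model is *$k$-consistent* if it obeys every sound rule with $j\le k$ antecedents.

This is the notion of a $k$-antecedental approximation, studied for $k=2$ and for other classes of distributions in [Studený, 1997] and [Boege, 2022]. Given any finite list of sound rule schemes, there is a $k$ such that every $k$-consistent model, on any number of variables, obeys all their instances. For the five axioms, $k=2$ suffices.

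**Definition:** A set $B$ of squares is *crowded* if $|B|\ge2$ and $d(B)\le|B|+1$. A set $F$ is *$k$-sparse* if it has no crowded subset with at most $k$ members. Let $s_k(n)$ be the number of $k$-sparse sets.

**Lemma 2:** If $F$ is $k$-sparse, then $M_F$ is $k$-consistent.

**Proof:** Consider a sound rule with at most $k$ antecedents, all lying in $M_F$. They lie in $M_A$ for some $A\subseteq F$ with $|A|\le k$. By Theorem 2, $M_A$ is the model of a positive distribution. One of the conclusions therefore belongs to $M_A\subseteq M_F$. Q.E.D.

It remains to count sparse sets. Our condition resembles Erdős's girth condition for triple systems, and we use the random deletion and matching methods developed for that problem (see [Delcourt & Postle, 2022]).

Two observations will be needed. First, a square lies in $\binom{n-2}{b-2}$ subcubes of dimension $b$, for $2\le b\le n$. The number of $j$-element sets of dimension at most $b$ containing a given square is therefore at most

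$$\binom{n-2}{b-2}\binom{N_b}{j-1}. \tag{4}$$

Second, let $R_p$ contain each square independently with probability $p$. Suppose that, with probability at least $\pi$, it contains a $k$-sparse set of size $m$. The union bound then gives

$$s_k(n)\ge\pi p^{-m}. \tag{5}$$

### 3.2 An Explicit Count

**Theorem 3:** For $2\le k<n$,

$$\log s_k(n)\ge\big((n-1)2^{n-k-10}-1\big)\log n-2 .$$

**Proof:** Take $p=2^{-k-6}/n$, and condition on a given square being in $R_p$. For $2\le j\le k$, Eq. (4) bounds the expected number of crowded $j$-subsets of $R_p$ containing that square by

$$\left(\frac{e^2\,n\,N_{j+1}\,p}{(j-1)^2}\right)^{j-1}\le\left(\frac{6e^2}{256}\right)^{j-1}\le5^{-(j-1)} .$$

Here we used $N_{j+1}=(j+1)j\,2^{j-2}$ and $(j+1)j\le6(j-1)^2$. The sum over $j$ is at most $1/4$.

Delete from $R_p$ every square that lies in a crowded subset of size at most $k$. What remains is $k$-sparse, and its expected size is at least $3pN_n/4$. Its size never exceeds $N_n$, so it is at least $pN_n/2$ with probability at least $p/4$.

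Apply (5) with $m=\lceil pN_n/2\rceil\ge(n-1)2^{n-k-10}$. We obtain $\log s_k(n)\ge(m-1)\log(1/p)-2$, and $1/p\ge n$. Q.E.D.

### 3.3 A Leading Constant Independent of k

Theorem 3 leaves open the possibility that longer and longer rules drive the leading constant to zero. To exclude this we use a theorem on hypergraph matchings. A *matching* is a set of pairwise disjoint edges.

**Matching Theorem** [Delcourt & Postle, 2022, Corollary 1.17, with $r=4$ and $\beta=1/2$]: For every $k\ge2$ there are $\eta>0$ and $D_0$ such that the following holds for $D\ge D_0$. Let $G$ be a hypergraph with edges of size at most 4. Suppose each vertex lies in at most $D$ edges and each pair of vertices in at most $\sqrt D$ edges. Let $\mathcal C$ be a family of matchings of $G$, each having between 2 and $k$ edges. Call two edges *partners* if they form a member of $\mathcal C$. Assume:

(i) for $2\le j\le k$, each edge lies in at most $\eta D^{j-1}\ln D$ members of $\mathcal C$ of size $j$;

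(ii) for $2\le l<j\le k$, any $l$ edges lie together in at most $D^{j-l-1/2}$ members of size $j$;

(iii) any two edges have at most $\sqrt D$ common partners, and at most $\sqrt D$ partners of an edge contain a given vertex outside that edge.

Then $G$ has a matching with at least $(1-D^{-\eta})|E(G)|/D$ edges that contains no member of $\mathcal C$.

**Theorem 4:** For each fixed $k\ge2$, as $n\to\infty$,

$$\log s_k(n)\ge(1/8-o(1))L .$$

**Proof:** Fix $0<\varepsilon<1/6$. We choose a large constant $\Gamma$, then a large integer constant $D$, and then let $n\to\infty$. Put $p=(1-\varepsilon)D/n$. The four cube edges bounding a square will be called its *sides*.

Form $R'$ by deleting from $R_p$ each square $s$ for which one of the following occurs:

(a) some side of $s$ belongs to more than $D$ members of $R_p$;

(b) for some $2\le j\le k$, the square $s$ lies in more than $\Gamma D^{j-1}$ crowded $j$-subsets of $R_p$;

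(c) $s$ lies in a set $B\subseteq R_p$ with $d(B)\le|B|\le2k$.

Condition on $s\in R_p$. Each side of $s$ belongs to $n-2$ other squares, so Chebyshev's inequality bounds the probability of (a) by $4/(\varepsilon^2D)$. By (4), the expected number of $j$-sets in (b) is $O_k(D^{j-1})$, so (b) has probability $O_k(1/\Gamma)$. Again by (4), the expected number of $j$-sets in (c) is $O_k(n^{j-2}p^{j-1})$, which tends to zero. We may thus make each of the three probabilities at most $\varepsilon$.

The expected size of $R'$ is then at least $(1-3\varepsilon)pN_n$. Since $|R'|\le N_n$, with probability at least $\varepsilon p$ we have

$$|R'|\ge(1-4\varepsilon)pN_n . \tag{6}$$

Fix such an outcome. Let the vertices of $G$ be the edges of the cube, and let each square of $R'$ contribute its four sides as an edge of $G$. Degrees are at most $D$ by (a), and two vertices lie in at most one edge. Let $\mathcal C$ consist of the inclusion-minimal crowded subsets of $R'$ that have at most $k$ members and are matchings. A matching that contains no member of $\mathcal C$ is $k$-sparse. We check the three hypotheses.

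Hypothesis (i) follows from (b) once $\eta\ln D\ge\Gamma$.

For (ii), suppose distinct $B,B'\in\mathcal C$ share at least two squares. By minimality, $B\cap B'$ is not crowded. Using (2) and $V(B\cap B')\subseteq V(B)\cap V(B')$, we get

$$d(B\cup B')\le(|B|+1)+(|B'|+1)-(|B\cap B'|+2)=|B\cup B'| .$$

Deletion (c) excludes this. So two squares lie together in at most one member of $\mathcal C$.

For (iii), partners are opposite faces of a three-dimensional cube. They have the same active pair, and their contexts differ in one variable. Two squares therefore have at most two common partners. Also, a given cube edge is a side of at most one square with a given active pair.

Take $D$ so large that $D^{-\eta}\le\varepsilon$. The Matching Theorem and (6) give a $k$-sparse subset of $R_p$ of size

$$m=\lfloor(1-6\varepsilon)(n-1)2^{n-3}\rfloor .$$

By (5),

$$\log s_k(n)\ge(m-1)\log(n/D)+\log\varepsilon=(1-6\varepsilon-o(1))L/8 .$$

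Since $\varepsilon$ was arbitrary, the theorem follows. Q.E.D.

## 4. HOW MANY MODELS DO AXIOMS AND DISTRIBUTIONS ALLOW?

We use the standard fact that a set of at most $N$ elements has at most $(eN/m)^m$ subsets of size at most $m$, for $1\le m\le N$.

### 4.1 Models of the Axioms

Separation in undirected graphs and in Bayes networks obeys a further axiom, which is not sound for distributions:

$$\text{Composition:}\quad I(x,z,y)\ \&\ I(x,z,w)\Rightarrow I(x,z,yw). \tag{7}$$

**Theorem 5:** The five axioms have $2^{(1/4+o(1))L}$ models on $n$ variables. At most $2^{(1/8+o(1))L}$ of them obey composition.

**Proof:**

1. *Upper bound for the five axioms.* Given a model and a set $S\subseteq U$, let $G_S$ be the graph on $S$ that joins $\alpha$ to $\beta$ when $I(\alpha,S-\alpha\beta,\beta)$ holds. If $\alpha\beta$ is an edge of $G_S$, then for every other $\gamma\in S$,

   $$\alpha\gamma\in G_S\iff\alpha\gamma\in G_{S-\beta}. \tag{8}$$

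   Indeed, either side yields $I(\alpha,S-\alpha\beta\gamma,\beta\gamma)$, the left by intersection and the right by contraction. That statement yields both sides by weak union and decomposition.

   Choose a maximal matching in each $G_S$. Every edge of $G_S$ has a matched endpoint, so (8) recovers $G_S$ from its matching and the graphs of smaller sets. The matchings therefore determine the model. Together they form a set of at most $\sum_S|S|/2=n2^{n-2}$ squares. Hence there are at most $(en/2)^{n2^{n-2}}$ models.

2. *Lower bound for the five axioms.* Fix an odd $q\ge5$, and color the variables as evenly as possible by residues modulo $q$. Let $\chi(S)$ be the sum of the colors in $S$.

   For each $S$, consider the unordered pairs $\{a,b\}$ of distinct nonzero residues with $a+b=\chi(S)$. These pairs are disjoint, and there are at least $(q-3)/2$ of them. For each pair, choose a maximum matching between the variables of $S$ colored $a$ and those colored $b$. Put $(\alpha,\beta\mid S-\alpha\beta)$ into $F$ whenever $\alpha$ and $\beta$ are matched.

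   We claim that $M_F$ obeys (1). Instances of (1.b)–(1.e) with $x$, $y$ or $w$ empty hold automatically. In the other instances, the antecedents of (1.b) and (1.d) are not elementary and so are not in $M_F$. The antecedents of (1.c) would match a variable twice within one $S$. Those of (1.e) would be $(\alpha,\gamma\mid z\beta)$ and $(\alpha,\beta\mid z)$. All contexts in $F$ have color sum zero, so $\beta$ would have color zero, and such a variable is never active. This proves the claim.

   For all but $o(2^n)$ sets $S$, each color occurs $(1+o(1))n/(2q)$ times in $S$. Each pair of colors then offers $2^{(1+o(1))n\log n/(2q)}$ matchings. Different choices give different models. The logarithm of their number is at least $\big((q-3)/(4q)-o(1)\big)L$, and $q$ may be taken arbitrarily large.

3. *Upper bound with composition.* For each $\alpha$, form a graph $J_\alpha$ on the subsets of $U-\alpha$ by joining $z$ to $z\beta$ when $I(\alpha,z,\beta)$ holds. Consider a face with vertices $z,z\beta,z\gamma,z\beta\gamma$. If two adjacent edges of it lie in $J_\alpha$, then composition, contraction or intersection gives $I(\alpha,z,\beta\gamma)$, so all four do. Adjacent vertices of $J_\alpha$ therefore have edges in the same directions, and each component of $J_\alpha$ is a subcube.

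   Mark the triple $(\alpha,z,\beta)$ when $z$ is the least vertex of a component of $J_\alpha$ and $\beta$ is one of its directions. A component of dimension $r$ has $2^r$ vertices and $r\le2^{r-1}$ marks. So there are at most $n2^{n-2}$ marks in all. Fix an order on $U$. After reversing it if necessary, at most $n2^{n-3}$ marks have $\alpha<\beta$. Record only these.

   The record determines the graphs $J_\alpha$ in order. Edges in directions $\beta<\alpha$ are already known by symmetry. A component having a direction $\beta>\alpha$ has its least vertex in the record. All directions at that vertex are then known, and they determine the component. Hence there are at most $2(en)^{n2^{n-3}}$ models. Q.E.D.

### 4.2 Models of Random Variables

Conditional independence is also defined for random variables with values in arbitrary measurable spaces. There $I(x,z,y)$ means that $P(E\mid z,y)=P(E\mid z)$ almost surely, for every event $E$ determined by $x$. All the axioms (1) except intersection remain valid [Studený, 2005], so these models too are determined by their squares.

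We need two auxiliary estimates. The first uses the idea, from Studený's structural imsets, of encoding independencies by a sum of integer vectors. The second is the usual count of linear subspaces spanned by constraints. Bounds of the same form for the submodular cone are discussed in [Loho, Padrol & Poullot, 2025].

**Lemma 3:** For $n\ge4$, at most $12^{n2^{n-1}}$ models arise from arbitrary random variables. At most $n^{2^{n+1}}$ arise from finite-valued ones.

**Proof:** Take arbitrary random variables and fix $\alpha$. For each failing square $(\alpha,\beta\mid z)$, choose an event determined by $\alpha$ that witnesses the failure. Summing over these finitely many events, define

$$h(z)=\sum_E\mathbb E\big[P(E\mid z)^2\big],\qquad z\subseteq U-\alpha .$$

Conditional expectation is an orthogonal projection, so

$$h(z\beta)-h(z)=\sum_E\mathbb E\big[(P(E\mid z\beta)-P(E\mid z))^2\big].$$

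Thus $h$ is nondecreasing on a cube with $N=2^{n-1}$ vertices. Call an edge of this cube *level* if $h$ takes equal values at its ends. The level edges correspond exactly to the true squares in which $\alpha$ is active.

Choose a spanning forest $T$ of the graph of level edges. With $e_z$ denoting the unit vectors of $\mathbb R^N$, put

$$u=\sum_{(z,z\beta)\in T}(e_{z\beta}-e_z).$$

Then $u\cdot h=0$ and $\|u\|_1\le2N$. Suppose another nondecreasing function $h'$ yields the same vector $u$. Its increments along $T$ are nonnegative and sum to $u\cdot h'=0$, so they all vanish. Every edge level for $h$ is then level for $h'$, and the converse follows by symmetry. So $u$ determines the level edges.

For $0<\rho<1$, the number of integer vectors with $\|u\|_1\le2N$ is at most

$$\rho^{-2N}\sum_{u\in\mathbb Z^N}\rho^{\|u\|_1}=\left(\frac{1+\rho}{\rho^2(1-\rho)}\right)^N .$$

At $\rho=3/5$ this is less than $12^N$. Multiplying over the $n$ choices of $\alpha$ proves the first bound.

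For finite-valued variables, each square is a linear equation

$$H(z\alpha)+H(z\beta)-H(z)-H(z\alpha\beta)=0$$

in the $2^n$ joint entropies. Choose a basis among the equations of the true squares. A square is true exactly when its equation lies in the span of this basis. So the model is determined by at most $2^n$ squares, giving at most $(en^2/8)^{2^n}\le n^{2^{n+1}}$ possibilities. Q.E.D.

## 5. HOW INCOMPLETE ARE FINITE SYSTEMS OF RULES?

### 5.1 The Comparison

**Theorem 6:** For each $n$, let $\mathcal A_n$ be a set of sound rules on $n$ variables that includes the five axioms. Suppose that each rule has at most $k$ antecedents, where $k\ge2$. Let $g(n)$ be the number of models obeying $\mathcal A_n$.

(i) If $k$ is fixed, then

$$\left(\tfrac18-o(1)\right)n2^n\log n\ \le\ \log g(n)\ \le\ \left(\tfrac14+o(1)\right)n2^n\log n .$$

The fraction of these models realizable by arbitrary random variables is at most $2^{-(1/8-o(1))L}$.

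(ii) If $k$ is fixed, the number of models obeying both $\mathcal A_n$ and composition is $2^{(1/8+o(1))L}$.

(iii) If $k$ may grow with $n$ but $k\le\log n-12$, then for all large $n$ the fraction of the models of $\mathcal A_n$ realizable by finite-valued variables is at most $n^{-2^n}$.

**Proof:** Distinct sets $F$ give distinct models $M_F$, so Lemma 2 gives $g(n)\ge s_k(n)$. Part (i) follows from Theorems 4 and 5 and Lemma 3, since $n2^n=o(L)$.

For (ii), an instance of (7) with $x,y,w$ nonempty and both antecedents in $M_F$ would give two squares of $F$ of joint dimension 3. The other instances hold automatically. So $M_F$ obeys composition whenever $F$ is $k$-sparse, and Theorems 4 and 5 give matching bounds.

For (iii), Theorem 3 gives $\log g(n)\ge(4-o(1))2^n\log n$. By Lemma 3, the logarithm of the number of finite-valued models is at most $2\cdot2^n\log n$. Q.E.D.

**Remark 1:** Part (ii) remains true if we also impose weak transitivity and chordality, the remaining conditions that Theorem 10 of [Pearl, 1986] lists for Bayes networks. A nontrivial application of weak transitivity in $M_F$ would need two squares of joint dimension 3. A nontrivial application of chordality would need a square whose context has exactly two variables. Deleting all such squares from each $F$ reduces the number of models by a factor of at most $2^{n^4}$, which leaves the leading term unchanged.

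**Remark 2:** The Matching Theorem is needed only for the constant $1/8$. With Theorem 3 in its place, we still obtain $\log g(n)=\Theta(L)$ and a realizable fraction of $2^{-\Omega(L)}$ for fixed $k$, as well as part (iii).

### 5.2 Summary

An irredundant elementary rule with $k$ antecedents is confined to a subcube of dimension $k+1$. This leaves room for about $n2^n/8$ elementary statements, with about $\log n$ bits of choice for each, no $k$ of which imply anything new. For every fixed $k$, the sound rules with at most $k$ antecedents therefore reduce the logarithm of the number of models of Pearl's axioms by at most a factor $2+o(1)$. Reaching the probabilistic models would require a factor that grows without bound.

We have not determined the leading constant for general systems without composition. It is $1/4$ for the five axioms and is never below $1/8$. Whether some finite list of sound rules brings it below $1/4$ remains open.
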